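\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\be}{\bm{\epsilon}}

\title{A Short Proof of Coverage for the Repro Samples Method\\
in High-dimensional Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Hou, Zhang, Wang and Xie that their
repro samples confidence set covers any group of linear combinations of the coefficients
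in a sparse logistic model. The proof has two parts. First, the true support belongs to
the candidate set, by Helly's theorem and rejection sampling. Second, the likelihood
ratio statistic is close to a quadratic form in the score, by a scalar inequality applied
to each observation. The second part needs no analysis of a maximum likelihood estimator
and no uniform control of the Hessian. The hypotheses also become weaker: fourth moments
replace sub-Gaussian tails, and $n\gg s^3/r$ replaces $n\gg s^3/\sqrt r$, where $s$ is
the sparsity and $r$ is the rank of the target on the true support. We recover the three
other theorems of the original paper as well.
\end{abstract}

\section{Introduction}

When a logistic regression has more covariates than observations, inference on the
coefficient vector $\bb_0$ must account for its unknown support $\tau_0$.
\citet{hzwx}, hereafter HZWX, do this in two stages. They use simulated noise vectors to
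build a set $\cC$ of candidate supports, and then take the union of the likelihood ratio
confidence regions over $\cC$. Their Theorem~4 states that this union covers $A\bb_0$
with asymptotically at least the nominal probability, for any given matrix $A$. We call
it the main theorem, since it builds on their Theorems~1 and~2 and yields all their
corollaries.

The original proof is long. To show that $\tau_0\in\cC$, it uses a ghost sample, Sauer's
lemma and a monotone comparison of noise vectors. To obtain the chi-squared
approximation, it controls the Hessian and a third-order tensor on nets, proves
consistency of two maximum likelihood estimators, expands both, eliminates a Lagrange
multiplier, and applies a Gaussian approximation theorem of \citet{zhilova}.

The key step of our proof is to bound the maximum of the log-likelihood without locating
the maximizer. We write the score as a weighted combination of the design vectors. The
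log-likelihood then becomes a sum of $n$ functions of one variable, and maximizing each
of them separately gives an upper bound. A single Newton step from $\bb_0$ gives a lower
bound. The two bounds agree up to an explicit sum of cubes, whose mean is easy to
estimate.

The paper makes three contributions.
\begin{itemize}
\item[(1)] We prove the chi-squared approximation from this two-sided bound, one fourth
moment inequality and Lindeberg's replacement argument. The same proof handles bounded and
diverging degrees of freedom.
\item[(2)] We prove that $\tau_0\in\cC$ under the weak signal condition by counting
subsamples and by noting that the first simulated noise vector to reproduce the responses
has exactly the law of the true noise.
\item[(3)] We obtain the main theorem, under weaker hypotheses, from a finite-sample
inequality. We also derive Theorems~1--3 of HZWX, closing a gap in the proof of their
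Theorem~1.
\end{itemize}
Beyond elementary probability and calculus, we quote two textbook results. One is Helly's
theorem. The other is the Vapnik--Chervonenkis (VC) inequality, which is needed only under
the strong signal condition.

\subsection{Related works}

The repro samples framework is due to \citet{xiewang}. The only earlier proof of the main
theorem known to us is that of HZWX. The sequel \citet{hwxz} allows misspecification and
uses Wald statistics in place of likelihood ratios.

Wilks' theorem in growing dimension was studied by \citet{portnoy}, \citet{spokoiny} and,
for linear hypotheses, \citet{shi}. These proofs localize the estimator and then expand the
likelihood. For the full likelihood ratio, \citet{cpz} and \citet{nssu} obtain better
growth conditions than ours under further design assumptions. The latter paper also proves
a sharp central limit theorem for balls, which is much more than we need.

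Our two-sided bound is an instance of the classical duality between logistic likelihood
and Bernoulli relative entropy. The closest use we know is in \citet[Lemma~3.1 and
Proposition~2.2]{cpz}, who compare the likelihood ratio with a projected residual at the
zero parameter. The bound on the second derivative of the logistic loss is the
self-concordance of \citet{bach}. Standardizing by the conditional information matrix
appears in \citet{hjort}. Lindeberg's argument for multilinear forms is in \citet{rotar}
and \citet{moo}.

Lemma~\ref{lem:oracle} is a bound of a known type; see \citet{campi} and
\citet{calafiore} for random convex programs, and \citet{bhmz} for stable compression and
support vector machines. Our proof combines their stability idea with the averaging over
subsamples of \citet{clarkson}. Simulating until the data are matched is rejection
sampling, as in \citet{rubin}. For Theorems~\ref{thm:strong} and~\ref{thm:tau}, and for
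counting models, we keep the strategy of HZWX and only shorten it.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:theory} states the results,
with theorems numbered as in HZWX, and Section~\ref{sec:disc} discusses their scope.
Appendix~\ref{sec:proofs} gives all proofs. Theorems~\ref{thm:weak}(b) and~\ref{thm:tau}
are not needed for the main theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $[n]=\{1,\dots,n\}$. A subscript $\tau\subset[p]$ selects coordinates of a vector or
columns of a matrix. The Euclidean and Frobenius norms are $\|\cdot\|$ and
$\|\cdot\|_{\rm F}$. We write $\wedge$ and $\vee$ for minimum and maximum, $x_+=x\vee0$,
and $a_n\gg b_n$ when $b_n/a_n\to0$. The letter $C$ stands for an absolute constant,
possibly different at each occurrence. As in HZWX, the confidence level is
$\alpha\in(0,1)$.

\subsection{Model Set-up}

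Let $(X_i,\epsilon_i)$, $i\in[n]$, be i.i.d., with $X_i\in\R^p$ and $p\ge2$. The noise
$\epsilon_i$ is independent of $X_i$ and has distribution function
$F(x)=(1+e^{-x})^{-1}$. We observe $\bm X=(X_i)_{i\le n}$ and $\bm y=(y_i)_{i\le n}$, where
\[
y_i=\1\{X_i^\top\bb_0+\epsilon_i>0\}.
\]
The support $\tau_0$ of $\bb_0$ has size $s\ge1$. Put $\pi_i=F(X_i^\top\bb_0)$ and
$w_i=\pi_i(1-\pi_i)$. Model $\tau$ has log-likelihood
\[
l(\tau,b)=\sum_{i=1}^n\bigl\{y_iX_{i,\tau}^\top b-\log(1+e^{X_{i,\tau}^\top b})\bigr\},
\qquad b\in\R^{|\tau|}.
\]
All parameters may depend on $n$. In asymptotic statements $p\to\infty$, which is
automatic in the regime $p>n$ of HZWX.

\subsection{Repro Samples Method}

For a noise vector $\tilde\be\in\R^n$, define
\[
L_n(\tau,b,\sigma\mid\tilde\be)=\frac1n\sum_{i=1}^n
\1\bigl\{y_i\ne\1\{X_{i,\tau}^\top b+\sigma\tilde\epsilon_i>0\}\bigr\}.
\]
Let $\hat\tau(\tilde\be)$ minimize $\min_{b,\,\sigma\ge0}L_n(\tau,b,\sigma\mid\tilde\be)$
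over $|\tau|\le s$, with any rule for ties. Independently of $(\bm X,\be)$, draw
independent copies $\be^{*(1)},\be^{*(2)},\dots$ of $\be=(\epsilon_i)_{i\le n}$. The
candidate set is
\[
\cC=\{\hat\tau(\be^{*(j)}):j\in[d]\}.
\]
The set of wrong models is $\cW=\{\tau\subset[p]:|\tau|\le s,\ \tau\ne\tau_0\}$. For
$\tau\in\cW$ put
\[
k_\tau=|\tau|+1,\qquad \kappa_\tau=|\tau_0\setminus\tau|\wedge(|\tau|\vee1)\ge1 .
\]

\section{Method and Theory}\label{sec:theory}

\subsection{Model candidate set}\label{sec:cand}

The two signal conditions below are those of HZWX. We write their implicit constant as
$C_0$. As in the original proofs, it is a sufficiently large absolute constant; see
Remark~\ref{rem:conv}.

\subsubsection{Recovery when the noise is known}

Let $\eta_\tau=\inf_{b,\,\sigma\ge0}\E L_n(\tau,b,\sigma\mid\be)$. We say that $\tau$
\emph{fits} with noise $\tilde\be$ if $L_n(\tau,b,\sigma\mid\tilde\be)=0$ for some $b$ and
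some $\sigma\ge0$.

\begin{Assumption}\label{ass:weak}
Every $\tau\in\cW$ satisfies
\[
n\eta_\tau\ge C_0\min\bigl\{|\tau_0\setminus\tau|\log p+k_\tau\log(n/k_\tau),\
k_\tau\log p\bigr\}.
\]
\end{Assumption}

The true model always fits with the true noise. A wrong model is unlikely to.

\begin{Lemma}\label{lem:oracle}
For every $\tau\in\cW$,
$\ \Prob(\tau\text{ fits with noise }\be)\le2^{k_\tau}(1-\eta_\tau/2)^n$.
\end{Lemma}

\subsubsection{Recovery with simulated noise}

Let $\ell=\prod_i\pi_i^{y_i}(1-\pi_i)^{1-y_i}$ be the probability of the observed
responses given $\bm X$. To state the bound of HZWX, put
$a=\E|F(\epsilon_1)-F(-X_1^\top\bb_0)|$ and
\[
\tilde c_{\min}=\min_{\tau\in\cW}
\frac{\eta_\tau-\frac{2k_\tau}n\log_2\frac{2en}{k_\tau}}{|\tau_0\setminus\tau|},\qquad
c_{\min}=\min_{\tau\in\cW}
\frac{\eta_\tau-\frac{2k_\tau}n\log_2\frac{2en}{k_\tau}}{|\tau|\vee1}.
\]

\begin{Theorem}\label{thm:weak}
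{\rm(a)} For all $n$ and $d$,
\[
\Prob(\tau_0\notin\cC)\le\sum_{\tau\in\cW}2^{k_\tau}e^{-n\eta_\tau/2}+\E(1-\ell)^d,
\qquad \E(1-\ell)^d\le\frac{2^n}{d+1}.
\]
If Assumption~\ref{ass:weak} holds and $n>4s$, the sum over $\cW$ is at most $4/p$.

{\rm(b)} For all $n$ and $d$,
\[
\Prob(\tau_0\notin\cC)\le
5\bigl(p^22^{-n\tilde c_{\min}/2}\wedge p\,2^{-nc_{\min}/2}\bigr)+(1-a^n)^d .
\]
Under Assumption~\ref{ass:weak}, the first term can be replaced by
$3\cdot2^{-n(\tilde c_{\min}\vee c_{\min})/4}$.
\end{Theorem}

\begin{Remark}
Part (b) is Theorem~1 of HZWX. Their proof obtains $(1-a^n)^d$ by multiplying the
probabilities of $d$ events that are independent only conditionally on $(\bm X,\be)$. In
\citet[Theorem~1]{hwxz}, the expectation is taken outside the $d$th power, which gives a
larger term. Part (b) shows that the original statement is nevertheless true.
\end{Remark}

With a stronger signal, one simulated vector suffices. Let
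\[
g_\tau=\inf_{b,\,\sigma\ge0}\E L_n(\tau,b,\sigma\mid\be^{*(1)})
-\E L_n(\tau_0,\bb_{0,\tau_0},0\mid\be^{*(1)}).
\]

\begin{Assumption}\label{ass:strong}
Every $\tau\in\cW$ satisfies
$\sqrt n\,g_\tau\ge C_0\bigl(\sqrt{|\tau|\vee1}+\sqrt{\kappa_\tau\log p}\bigr)$.
\end{Assumption}

\begin{Theorem}\label{thm:strong}
For a suitable absolute constant $c_1$, put
\[
\tilde c^*_{\min}=\min_{\tau\in\cW}
\frac{(g_\tau-c_1\sqrt{k_\tau/n})_+^2}{|\tau_0\setminus\tau|},\qquad
c^*_{\min}=\min_{\tau\in\cW}\frac{(g_\tau-c_1\sqrt{k_\tau/n})_+^2}{|\tau|\vee1}.
\]
Then
$\Prob(\tau_0\notin\cC)\le4(p^2e^{-n\tilde c^*_{\min}/2}\wedge p\,e^{-nc^*_{\min}/2})$
for all $n,d\ge1$. Under Assumption~\ref{ass:strong},
\[
\Prob(\tau_0\notin\cC)\le\frac4p\,e^{-n(\tilde c^*_{\min}\vee c^*_{\min})/4}.
\]
\end{Theorem}

This is Theorem~2 of HZWX with $1/2$ in place of $1/8$. We have written out the positive
parts that their argument requires, and dropped a factor $n$ that is printed twice in one
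of their exponents.

\subsection{Inference for \texorpdfstring{$\tau_0$}{tau0}}

Given $(\tau,b)$, use $m$ fresh logistic noise vectors to simulate responses
$\bm Y^{*(1)},\dots,\bm Y^{*(m)}$ from that model with design $\bm X$. Apply a fixed
selector of at most $|\tau|$ variables to $(\bm X,\bm y)$ and to each
$(\bm X,\bm Y^{*(j)})$. HZWX use the largest such model on the lasso path. Call the outputs
$W_0$ and $W_1,\dots,W_m$, and let $\hat\nu$ be the empirical law of $W_1,\dots,W_m$,
which depends on $(\tau,b)$. The model confidence set is
\[
\hat\Gamma^{\tau_0}_\alpha=\Bigl\{\tau\in\cC:\
\min_b\hat\nu\{v:\hat\nu(v)>\hat\nu(W_0)\}<\alpha\Bigr\}.
\]

\begin{Theorem}\label{thm:tau}
For all $n$, $d$ and $m$,
\[
\Prob(\tau_0\in\hat\Gamma^{\tau_0}_\alpha)\ge
\alpha-\sqrt{\frac{(ep/s)^s}{4m}}-\Prob(\tau_0\notin\cC).
\]
\end{Theorem}

Inserting Theorem~\ref{thm:weak}(b) or Theorem~\ref{thm:strong} gives the two parts of
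Theorem~3 of HZWX, without their term $\sqrt{\pi/(8m)}$.

\subsection{Inference for \texorpdfstring{$A\bb_0$}{A beta0}}

Fix $A\in\R^{q\times p}$ and let $r(\tau)={\rm rank}(A_\tau)$. With
$\sup\varnothing=-\infty$, and with $\chi^2_{r,\alpha}$ the $\alpha$-quantile of
$\chi^2_r$, define
\begin{align*}
T(\tau,t)&=2\sup_bl(\tau,b)-2\sup_{b:\,A_\tau b=t}l(\tau,b),\\
\Gamma_\alpha&=\bigl\{t\in\R^q:T(\tau,t)\le\chi^2_{r(\tau),\alpha}
\text{ for some }\tau\in\cC\bigr\}.
\end{align*}
Write $r=r(\tau_0)$ and $T=T(\tau_0,A\bb_0)$. If $r=0$ then $T=0$, so $A\bb_0$ is covered
whenever $\tau_0\in\cC$. We therefore take $1\le r\le s$.

\begin{Assumption}\label{ass:design}
Let $\hat H=\sum_iw_iX_{i,\tau_0}X_{i,\tau_0}^\top$ be the negative Hessian of
$l(\tau_0,\cdot)$ at $\bb_{0,\tau_0}$, and let $H=\E\hat H$. There are constants
$\lambda,K>0$ such that $\lambda_{\min}(H)\ge\lambda n$ and $\E X_{1,j}^4\le K$ for all
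$j\in\tau_0$.
\end{Assumption}

\begin{Theorem}[Main theorem]\label{thm:main}
Under Assumption~\ref{ass:design}, for all $n$ and $d$,
\begin{equation}\label{eq:main}
\Prob(A\bb_0\in\Gamma_\alpha)\ge
\alpha-C\Bigl(\frac{Ks^3}{\lambda^2nr}\Bigr)^{1/14}-\Prob(\tau_0\notin\cC).
\end{equation}
Suppose in addition that $n\gg s^3/r$ and that either
\begin{itemize}
\item[(1)] Assumption~\ref{ass:weak} holds, and $d\to\infty$ before $n\to\infty$ (or
jointly, with $d\gg2^n$); or
\item[(2)] Assumption~\ref{ass:strong} holds, $d\ge1$ is arbitrary, and $n\to\infty$.
\end{itemize}
Then, for every map $h$ on $\R^q$,
\[
\Prob\bigl(h(A\bb_0)\in h(\Gamma_\alpha)\bigr)\ge\Prob(A\bb_0\in\Gamma_\alpha)\ge\alpha-o(1).
\]
\end{Theorem}

Theorem~4 of HZWX assumes that all eigenvalues of the expected negative Hessian $H$ are of
order $n$, that $X_{1,\tau_0}$ has bounded sub-Gaussian norm, that
$n\gtrsim(s\log n)^{3/2}$, and that $n\gg s^3/\sqrt r$. (Their formula for $H$ codes the
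response as $\pm1$.) These conditions imply ours, so their theorem and its three
corollaries follow.

The proof rests on two lemmas about a fixed design. When $\hat H$ is invertible, put
\[
z_i=\hat H^{-1/2}X_{i,\tau_0},\qquad S=\sum_i(y_i-\pi_i)z_i,\qquad
\Lambda(u)=l(\tau_0,\bb_{0,\tau_0}+\hat H^{-1/2}u)-l(\tau_0,\bb_{0,\tau_0}).
\]
The $z_i$ depend only on $\bm X$, and
\begin{equation}\label{eq:iso}
\sum_iw_iz_iz_i^\top=I_s.
\end{equation}

\begin{Lemma}\label{lem:sandwich}
Let $\Pi$ be the orthogonal projection onto a subspace $V\subset\R^s$, and let
$t_i=z_i^\top\Pi S$. If $\max_i|t_i|\le1/2$, then
\[
\Bigl|\sup_{u\in V}\Lambda(u)-\tfrac12\|\Pi S\|^2\Bigr|\le\sum_iw_i|t_i|^3 .
\]
\end{Lemma}

\begin{Lemma}\label{lem:wilks}
Let $\Delta=(s/r)\sum_i\|z_i\|^4$, with $\Delta=\infty$ if $\hat H$ is singular. Then
\[
\sup_x\bigl|\Prob(T\le x\mid\bm X)-\Prob(\chi^2_r\le x)\bigr|\le C(1\wedge\Delta)^{1/14}.
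\]
\end{Lemma}

\begin{Remark}\label{rem:conv}
Neither the large constant $C_0$ nor the condition $p\to\infty$ can be dropped. Take
$\tau_0=\{p\}$, $\beta_{0,p}=1$, $X_{i,p}=1$ and $A=I_p$. Let the other covariates be
independent, equal to $0$ with probability $\gamma(\log p)/n$ and to $1$ otherwise. For
large $n$, Assumption~\ref{ass:weak} holds with constant $\gamma/10$. Break ties by a fixed
order in which $\{p\}$ comes last. If another column of the design consists of ones, then
$\tau_0\notin\cC$ for every $d$, and $\bb_0$ is not covered. For $p=2n$ and $\gamma<1$,
this has probability tending to one. For fixed $p$ and any $\gamma$, it has positive
limiting probability, which rules out levels $\alpha$ close to one.
\end{Remark}

\section{Conclusions and Discussions}\label{sec:disc}

The coverage of $\Gamma_\alpha$ comes from two exact identities. A simulated noise vector
that reproduces the responses has the law of the true noise, and \eqref{eq:iso} lets us
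maximize the log-likelihood one observation at a time with only a cubic loss.

We have not optimized the exponent $1/14$, and we do not claim that $n\gg s^3/r$ is
necessary. Like the theory in HZWX, our results concern exact minimization of the $0$--$1$
loss over models of size at most $s$. They do not cover the convex surrogates used in
computation, and the sufficient condition $d\gg2^n$ is not practical advice.

\begin{thebibliography}{99}

\bibitem[Bach(2010)]{bach}
F.~Bach. Self-concordant analysis for logistic regression.
\emph{Electron. J. Stat.}, 4:384--414, 2010.

\bibitem[Bousquet et~al.(2020)]{bhmz}
O.~Bousquet, S.~Hanneke, S.~Moran and N.~Zhivotovskiy. Proper learning, Helly number, and
an optimal SVM bound. In \emph{Conference on Learning Theory}, 2020. arXiv:2005.11818.

\bibitem[Calafiore(2010)]{calafiore}
G.~C. Calafiore. Random convex programs. \emph{SIAM J. Optim.}, 20:3427--3464, 2010.

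\bibitem[Campi and Garatti(2008)]{campi}
M.~C. Campi and S.~Garatti. The exact feasibility of randomized solutions of uncertain
convex programs. \emph{SIAM J. Optim.}, 19:1211--1230, 2008.

\bibitem[Chardon et~al.(2026)]{cpz}
H.~Chardon, R.~Pathak and N.~Zhivotovskiy. Beyond modern asymptotics for log-likelihood
ratios in logistic regression. arXiv:2608.02507, 2026.

\bibitem[Clarkson and Shor(1989)]{clarkson}
K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational
geometry, II. \emph{Discrete Comput. Geom.}, 4:387--421, 1989.

\bibitem[Hjort and Pollard(1993)]{hjort}
N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Technical
report, 1993. arXiv:1107.3806.

\bibitem[Hou et~al.(2024)]{hzwx}
X.~Hou, L.~Zhang, P.~Wang and M.~Xie. Repro samples method for high-dimensional logistic
model. arXiv:2403.09984, 2024.

\bibitem[Hou et~al.(2025)]{hwxz}
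X.~Hou, P.~Wang, M.~Xie and L.~Zhang. Model-free machine learning and inference in
high-dimensional binary classification via repro samples. arXiv:2510.01468, 2025.

\bibitem[Matou\v{s}ek(2002)]{matousek}
J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem[Mossel et~al.(2010)]{moo}
E.~Mossel, R.~O'Donnell and K.~Oleszkiewicz. Noise stability of functions with low
influences: invariance and optimality. \emph{Ann. of Math.}, 171:295--341, 2010.

\bibitem[Naumov et~al.(2026)]{nssu}
A.~Naumov, S.~Samsonov, V.~Spokoiny and V.~Ulyanov. Effective-dimension bounds in the
central limit theorem for Euclidean balls. arXiv:2610.12722, 2026.

\bibitem[Portnoy(1988)]{portnoy}
S.~Portnoy. Asymptotic behavior of likelihood methods for exponential families when the
number of parameters tends to infinity. \emph{Ann. Statist.}, 16:356--366, 1988.

\bibitem[Rotar'(1979)]{rotar}
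V.~I. Rotar'. Limit theorems for polylinear forms.
\emph{J. Multivariate Anal.}, 9:511--530, 1979.

\bibitem[Rubin(1984)]{rubin}
D.~B. Rubin. Bayesianly justifiable and relevant frequency calculations for the applied
statistician. \emph{Ann. Statist.}, 12:1151--1172, 1984.

\bibitem[Shi et~al.(2019)]{shi}
C.~Shi, R.~Song, Z.~Chen and R.~Li. Linear hypothesis testing for high dimensional
generalized linear models. \emph{Ann. Statist.}, 47:2671--2703, 2019.

\bibitem[Spokoiny(2012)]{spokoiny}
V.~Spokoiny. Parametric estimation. Finite sample theory.
\emph{Ann. Statist.}, 40:2877--2909, 2012.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Xie and Wang(2022)]{xiewang}
M.~Xie and P.~Wang. Repro samples method for finite- and large-sample inferences.
arXiv:2206.06421, 2022.

\bibitem[Zhilova(2022)]{zhilova}
M.~Zhilova. New Edgeworth-type expansions with finite sample guarantees.
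\emph{Ann. Statist.}, 50:2545--2561, 2022.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Section~\ref{sec:cand}}

Helly's theorem \citep[Theorem~1.3.2]{matousek} says that a finite family of convex sets
in $\R^k$ with empty intersection has a subfamily of at most $k+1$ sets with empty
intersection.

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Let $k=k_\tau$. Let $D_i$ be the closed convex set of $(b,\sigma)\in\R^k$ such that
$\sigma\ge0$ and $X_{i,\tau}^\top b+\sigma\epsilon_i$ is at least $1$ if $y_i=1$, and at
most $0$ if $y_i=0$. By rescaling, $\tau$ fits if and only if
$\bigcap_iD_i\ne\varnothing$. For $I\subset[n]$, let $v_I$ be the unique point of least
norm in $\bigcap_{i\in I}D_i$. Set $v_I=0$ if $I$ or this intersection is empty. Call $I$
\emph{good} if $v_I\in D_i$ for all $i\notin I$. The point $v_I$ depends only on the
observations in $I$, so
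\[
\Prob(I\text{ is good})\le(1-\eta_\tau)^{n-|I|}.
\]

Suppose that $\tau$ fits. The sets $D_i$ have a common point, but none in the open ball
$\{v:\|v\|<\|v_{[n]}\|\}$. Apply Helly's theorem to the $D_i$ and this ball. It gives a
set $I_0$ of size at most $k$ such that $\bigcap_{i\in I_0}D_i$ misses the ball. Every
$I\supset I_0$ then has $v_I=v_{[n]}$ and is good. Hence
\[
2^{n-k}\,\Prob(\tau\text{ fits})\le\E\,\#\{\text{good }I\}
\le\sum_{I\subset[n]}(1-\eta_\tau)^{n-|I|}=(2-\eta_\tau)^n.\qedhere
\]
\end{proof}

The next lemma handles the union bound under both signal conditions.

\begin{Lemma}\label{lem:count}
For real numbers $(x_\tau)_{\tau\in\cW}$, let
$\tilde x=\min_\tau x_\tau/|\tau_0\setminus\tau|$ and
$\bar x=\min_\tau x_\tau/(|\tau|\vee1)$. Then
$1\wedge\sum_\tau e^{-x_\tau}\le4(p^2e^{-\tilde x}\wedge p\,e^{-\bar x})$. If
$x_\tau\ge6\kappa_\tau\log p$ for all $\tau$, then
$\sum_\tau e^{-x_\tau}\le(4/p)e^{-(\tilde x\vee\bar x)/2}$.
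\end{Lemma}

\begin{proof}
A wrong model that omits $j$ elements of $\tau_0$ adds at most $j$ others, so there are at
most $s^j(p-s+1)^j\le p^{2j}$ such models. At most $2p^j$ models have $|\tau|\vee1=j$.
The first claim follows because $1\wedge2\sum_{j\ge1}u^j\le4u$ for $u\ge0$. For the
second, at most $2p^{2j}$ models have $\kappa_\tau=j$, and each has
$x_\tau\ge3j\log p+(\tilde x\vee\bar x)/2$. Now use $2\sum_{j\ge1}p^{-j}\le4/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}(a)]
Given $(\bm X,\bm y)$, the set
\[
\mathcal R=\bigl\{\tilde\be\in\R^n:\1\{X_i^\top\bb_0+\tilde\epsilon_i>0\}=y_i
\text{ for all }i\bigr\}
\]
has product logistic measure $\ell>0$. Let $J$ be the first index with
$\be^{*(J)}\in\mathcal R$. Given $(\bm X,\bm y)$, both $\be$ and $\be^{*(J)}$ have the
product logistic law conditioned on $\mathcal R$. Thus $(\bm X,\bm y,\be^{*(J)})$ and
$(\bm X,\bm y,\be)$ have the same law.

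The model $\tau_0$ fits with noise $\be^{*(J)}$. So $\tau_0\in\cC$ unless $J>d$ or a wrong
model also fits with that noise. Lemma~\ref{lem:oracle} and
$\Prob(J>d)=\E(1-\ell)^d$ give the first inequality. For the second, condition on $\bm X$
and sum $\ell(1-\ell)^d\le1/(d+1)$ over the $2^n$ values of $\bm y$.

Finally, put $x_\tau=n\eta_\tau/2-k_\tau\log2$. If $n>4s$ then $n/k_\tau\ge2$, so the
minimum in Assumption~\ref{ass:weak} is at least $(\kappa_\tau\log p)\vee(k_\tau\log2)$.
For $C_0\ge14$ this gives $x_\tau\ge6\kappa_\tau\log p$, and Lemma~\ref{lem:count}
applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}(b)]
If $n\le4s$, a wrong model with $k_\tau=\lceil n/4\rceil$ shows that $\tilde c_{\min}$ and
$c_{\min}$ are negative, and both claims are trivial. Let $n>4s$ and keep $x_\tau$ as
above. Since $\log2<1\le\log_2(2en/k_\tau)$, we have
$\tilde x\ge\frac12n\tilde c_{\min}\log2$ and $\bar x\ge\frac12nc_{\min}\log2$. By
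Lemma~\ref{lem:count},
\[
1\wedge\sum_\tau e^{-x_\tau}\le
4\bigl(p^22^{-n\tilde c_{\min}/2}\wedge p\,2^{-nc_{\min}/2}\bigr),
\]
and under Assumption~\ref{ass:weak} the sum is at most
$2\cdot2^{-n(\tilde c_{\min}\vee c_{\min})/4}$. The empty model with $\sigma=1$ gives
$\tilde c_{\min}\vee c_{\min}\le\eta_\varnothing\le\E|\pi_1-\frac12|\le\frac12$. By part
(a), it therefore suffices to prove $\E(1-\ell)^d\le(1-a^n)^d+2^{-n/4}$. This follows
once we show that $\Prob(\ell<a^n)\le2^{-n/4}$.

Put $u=(\E w_1)^{1/2}$. Since $F(\epsilon_1)$ is uniform and independent of $X_1$, we have
$a=\frac12-u^2$. By Jensen's inequality,
$\E\ell^{-1/2}=\{\E(\sqrt{\pi_1}+\sqrt{1-\pi_1})\}^n\le(1+2u)^{n/2}$. Markov's inequality
now gives
\[
\Prob(\ell<a^n)\le a^{n/2}\,\E\ell^{-1/2}
\le\bigl(\tfrac12+u-u^2-2u^3\bigr)^{n/2}\le0.7^{\,n/2}\le2^{-n/4}.
\]
Here $u-u^2-2u^3\le1/5$ is clear for $u\le1/5$. For $u>1/5$, the left side is at most
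$u-\frac75u^2\le\frac5{28}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
We use the VC inequality \citep[Theorems~8.3.23 and~2.9.1]{vershynin}. There is an
absolute constant $c_0$ such that, for a class of events of VC dimension at most $k$, the
empirical measure $\Prob_n$ of $n$ i.i.d.\ observations satisfies
\[
\Prob\Bigl(\sup_B|\Prob_n(B)-\Prob(B)|\ge c_0\sqrt{k/n}+t\Bigr)\le e^{-2nt^2},
\qquad t\ge0.
\]
Apply it to the observations $(X_i,y_i,\epsilon_i^{*(1)})$. The misclassification events
of model $\tau$ come from homogeneous halfspaces in $\R^{k_\tau}$, so they have VC
dimension at most $k_\tau$. After adding the misclassification event of
$(\tau_0,\bb_{0,\tau_0},0)$, the dimension is at most $k_\tau+1\le2k_\tau$. If
$\hat\tau(\be^{*(1)})=\tau$, the supremum over this class is at least $g_\tau/2$. With
$c_1=2\sqrt2\,c_0$ we obtain
\[
\Prob\bigl(\hat\tau(\be^{*(1)})=\tau\bigr)\le e^{-x_\tau},\qquad
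x_\tau=\tfrac n2\bigl(g_\tau-c_1\sqrt{k_\tau/n}\bigr)_+^2 .
\]
Assumption~\ref{ass:strong} with $C_0\ge4\vee\sqrt2\,c_1$ gives
$x_\tau\ge6\kappa_\tau\log p$. Both claims follow from Lemma~\ref{lem:count}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tau}}

\begin{proof}
Take $(\tau,b)=(\tau_0,\bb_{0,\tau_0})$ and condition on $\bm X$. Then $W_0,\dots,W_m$ are
i.i.d.\ with a law $\nu$ on $N\le(ep/s)^s$ models. Let $B$ be the set of models $v'$ with
$\hat\nu\{v:\hat\nu(v)>\hat\nu(v')\}\ge\alpha$. If $B$ is nonempty, the defining inequality
at its element of largest $\hat\nu$-mass shows that $\hat\nu(B)\le1-\alpha$. Since $W_0$
is independent of $B$,
\[
\Prob(W_0\in B)=\E\nu(B)\le1-\alpha+\frac12\sum_v\E|\hat\nu(v)-\nu(v)|
\le1-\alpha+\frac12\sum_v\sqrt{\frac{\nu(v)}m}.
\]
By the Cauchy--Schwarz inequality, the last term is at most $\sqrt{N/(4m)}$. If
$W_0\notin B$ and $\tau_0\in\cC$, then $\tau_0\in\hat\Gamma^{\tau_0}_\alpha$.
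\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Let $\psi_i(x)=\log(1-\pi_i+\pi_ie^x)-\pi_ix$, so that
$\Lambda(u)=S^\top u-\sum_i\psi_i(z_i^\top u)$. By \eqref{eq:iso},
$\Pi S=\sum_iw_it_iz_i$ and $\|\Pi S\|^2=\sum_iw_it_i^2$. Hence
\begin{equation}\label{eq:split}
\Lambda(u)=\sum_i\bigl\{w_it_i\,z_i^\top u-\psi_i(z_i^\top u)\bigr\},\qquad u\in V.
\end{equation}
For $|t|\le1/2$, put $\mu=\pi_i+w_it\in(0,1)$ and
\[
\phi_i(t)=\mu\log\frac\mu{\pi_i}+(1-\mu)\log\frac{1-\mu}{1-\pi_i}.
\]
Concavity of the logarithm gives
$\log(1-\pi_i+\pi_ie^x)\ge\mu\log\frac{\pi_ie^x}\mu+(1-\mu)\log\frac{1-\pi_i}{1-\mu}$.
That is, $w_itx-\psi_i(x)\le\phi_i(t)$ for every real $x$. Use this in each term of
\eqref{eq:split} for an upper bound, and take $u=\Pi S$ for a lower bound:
\begin{equation}\label{eq:two}
\|\Pi S\|^2-\sum_i\psi_i(t_i)\le\sup_{u\in V}\Lambda(u)\le\sum_i\phi_i(t_i).
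\end{equation}
Both $\psi_i$ and $\phi_i$ vanish at $0$ together with their first derivatives, and
\[
\psi_i''(t)=\frac{w_ie^t}{(1-\pi_i+\pi_ie^t)^2}\le w_ie^{|t|},\qquad
\phi_i''(t)=\frac{w_i}{(1+(1-\pi_i)t)(1-\pi_it)}\le\frac{w_i}{1-|t|}.
\]
For $|t|\le1/2$, both bounds are at most $w_i(1+2|t|)$. Thus $\psi_i(t)$ and $\phi_i(t)$
are at most $w_i(t^2/2+|t|^3)$. Substituting in \eqref{eq:two} proves the lemma.
\end{proof}

The supremum in Lemma~\ref{lem:sandwich} is in fact attained. Each term of
\eqref{eq:split} is bounded above and tends to $-\infty$ as $|z_i^\top u|\to\infty$, and
the $z_i$ span $\R^s$. So the proof below applies equally if $T$ is defined through
maximum likelihood estimators.

\begin{proof}[Proof of Lemma~\ref{lem:wilks}]
Condition on $\bm X$ throughout. We may assume $\Delta\le1$. Then
$\sum_i\|z_i\|^4\le\Delta$, and in particular $\|z_i\|\le1$. Taking the trace in
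\eqref{eq:iso} and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cube}
\sum_iw_i\|z_i\|^3\le\Bigl(s\sum_i\|z_i\|^4\Bigr)^{1/2}=\sqrt{r\Delta}.
\end{equation}
Let $R_i=y_i-\pi_i$, and let $G_i\sim N(0,w_i)$ be independent of each other and of
$\bm y$. Both $R_i$ and $G_i$ have mean $0$ and variance $w_i$. Since $|R_i|\le1$ and
$w_i\le1/4$, their fourth moments are at most $w_i$, and hence so are their third absolute
moments. Suppose that each $\zeta_j$ is a fixed one of $R_j$, $G_j$ and $0$. For
$v\in\R^s$, the sum $U=\sum_j\zeta_jv^\top z_j$ then satisfies, by \eqref{eq:iso},
\begin{equation}\label{eq:mom}
\E U^4\le3\|v\|^4+\sum_jw_j(v^\top z_j)^4\le4\|v\|^4,\qquad \E|U|^3\le3\|v\|^3 .
\end{equation}
Fix $f:\R\to[0,1]$ whose first three derivatives are bounded in absolute value by $M\ge1$.

\emph{Step 1: from $T$ to the score.} In the coordinates $u$, the constraint
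$A_{\tau_0}b=A\bb_0$ defines the subspace $V=\ker(A_{\tau_0}\hat H^{-1/2})$, of
codimension $r$. Thus $T=2\sup_{\R^s}\Lambda-2\sup_V\Lambda$. Let $P$ be the orthogonal
projection onto $V^\perp$, and apply Lemma~\ref{lem:sandwich} with $\Pi=I_s$ and
$\Pi=I_s-P$. By \eqref{eq:mom} with $v=\Pi z_i$ and Markov's inequality, its hypothesis
holds for both, except on an event of probability at most $128\Delta$. Off that event,
\[
\bigl|T-\|PS\|^2\bigr|\le2\sum_iw_i\bigl(|z_i^\top S|^3+|z_i^\top(I_s-P)S|^3\bigr).
\]
By \eqref{eq:mom} and \eqref{eq:cube}, the right side has mean at most
$12\sqrt{r\Delta}$. Therefore
\begin{equation}\label{eq:s1}
\bigl|\E f(T/\sqrt r)-\E f(\|PS\|^2/\sqrt r)\bigr|\le CM\sqrt\Delta .
\end{equation}

\emph{Step 2: from the score to a Gaussian vector.} Write
\[
\Bigl\|P\sum_i\zeta_iz_i\Bigr\|^2=\sum_i\zeta_i^2\|Pz_i\|^2+Q(\zeta),\qquad
Q(\zeta)=\sum_{i\ne j}\zeta_i\zeta_j\,z_i^\top Pz_j .
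\]
The left side equals $\|PS\|^2$ for $\zeta=R$, and has law $\chi^2_r$ for $\zeta=G$. In
both cases the diagonal sum has mean $r$ and variance at most $\Delta$. Replacing it by
$r$ changes the expectation of $f(\cdot/\sqrt r)$ by at most $M\sqrt\Delta$.

Now replace $R_i$ by $G_i$ in $\E f((r+Q)/\sqrt r)$, for $i=1,\dots,n$ in turn. The
function $Q$ is affine in $\zeta_i$, with slope $2U_i$, where
$U_i=\sum_{j\ne i}\zeta_j(Pz_i)^\top z_j$. The slope and the intercept are independent of
$(R_i,G_i)$. In the Taylor expansion at $\zeta_i=0$, the terms of order at most two
therefore have the same mean for $R_i$ and $G_i$. By \eqref{eq:mom}, the $i$th replacement
costs at most
\[
\frac{M}{6r^{3/2}}\,\E|2U_i|^3\,\bigl(\E|R_i|^3+\E|G_i|^3\bigr)
\le\frac{8Mw_i\|z_i\|^3}{r^{3/2}} .
\]
Summing with \eqref{eq:cube} and adding \eqref{eq:s1}, we obtain
\begin{equation}\label{eq:s2}
\bigl|\E f(T/\sqrt r)-\E f(\chi_r^2/\sqrt r)\bigr|\le CM\sqrt\Delta .
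\end{equation}

\emph{Step 3: smoothing.} The variable $\chi^2_r/\sqrt r$ lies in a given interval of
length $\omega\le1$ with probability at most $C\sqrt\omega$. Indeed, the density of
$\chi^2_1$ at $x>0$ is at most $x^{-1/2}$. For $r\ge2$, the density of $\chi^2_r$ is
largest at $r-2$, where it is at most $C/\sqrt r$ by Stirling's formula. Bound the
indicator of a half-line above and below by smooth functions that pass from $1$ to $0$ on
an adjacent interval of length $\omega$. These can be chosen with $M=C\omega^{-3}$. By
\eqref{eq:s2}, the supremum in the lemma is at most
$C(\sqrt\omega+\omega^{-3}\sqrt\Delta)$. Take $\omega=\Delta^{1/7}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\E\|X_{1,\tau_0}\|^4\le Ks^2$, so independence gives
$\E\|\hat H-H\|_{\rm F}^2\le nKs^2$. Hence $\lambda_{\min}(\hat H)\ge\lambda n/2$, except
with probability at most $4Ks^2/(\lambda^2n)$. When this eigenvalue bound holds,
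$\|z_i\|^4\le4\|X_{i,\tau_0}\|^4/(\lambda n)^2$. Therefore
\[
\E(1\wedge\Delta)\le\frac{4Ks^2}{\lambda^2n}+\frac sr\cdot\frac{4Ks^2}{\lambda^2n}
\le\frac{8Ks^3}{\lambda^2nr}.
\]
By Lemma~\ref{lem:wilks}, Jensen's inequality and continuity of the $\chi^2_r$
distribution function,
\[
\Prob(T<\chi^2_{r,\alpha})\ge\alpha-C\Bigl(\frac{Ks^3}{\lambda^2nr}\Bigr)^{1/14}.
\]
If $T<\chi^2_{r,\alpha}$ and $\tau_0\in\cC$, then $A\bb_0\in\Gamma_\alpha$, even when
$\Gamma_\alpha$ is defined with a strict inequality. This proves \eqref{eq:main}.

If $n\gg s^3/r$, the middle term of \eqref{eq:main} tends to zero. Also $n>4s$
eventually, because $r\le s$. The probability $\Prob(\tau_0\notin\cC)$ is then at most
$4/p+2^n/(d+1)$ in case (1), by Theorem~\ref{thm:weak}(a), and at most $4/p$ in case (2),
by Theorem~\ref{thm:strong}. Both bounds tend to zero. Finally,
$A\bb_0\in\Gamma_\alpha$ implies $h(A\bb_0)\in h(\Gamma_\alpha)$.
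\end{proof}

\end{document}
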